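# The Exact Worst Case Complexity of a Two Parameter Penalty Function Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst case iteration count is found for a line search sequential quadratic programming algorithm based on a two parameter $\ell_\infty$ exact penalty function. The penalty parameters $\mu\ge1$ and $\nu\ge0$ are fixed, and the Hessian approximations are bounded and positive definite. The objective is bounded below, the gradients are bounded and Lipschitz continuous, and a uniform constraint qualification holds. An $\epsilon$-critical point is then reached in $O(\mu\epsilon^{-4}+\sqrt\nu\,\epsilon^{-3})$ iterations. This order is attained by a family of uniformly smooth problems with three variables and one constraint, on which Powell's damped BFGS update gives the exact Hessian at every iterate. Without constraints, and with either that update or exact Hessians, the exact order is $\epsilon^{-4}$ for Lipschitz gradients and $\epsilon^{-3}$ for Lipschitz Hessians.

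## 1 Introduction

This paper asks how far the global convergence theorem of [1] can be made quantitative. That theorem concerns a Sequential Quadratic Programming (SQP) algorithm (see also [2]) for the Non-Linear Programme (NLP)

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c(x)\le0, \tag{1}$$

where $c$ has $m\ge0$ components. The algorithm imposes a fixed bound on its search directions. As a result its positive definite Hessian approximations need only be bounded above. This weak requirement suits Powell's damped BFGS update [3], whose eigenvalues can approach zero. It is shown here that the price is a worst case far slower than that of steepest descent.

Let $\theta(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. Let $\ell(x;p)$ be the same maximum with each $c_i(x)$ replaced by $c_i(x)+p^T\nabla c_i(x)$. Unmarked norms are Euclidean.

**Assumption 1.1** *There are constants $L\ge1$ and $\sigma\in(0,1]$ such that:*

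*(a) The gradients of $f$ and of each $c_i$ are bounded by $L$, and are Lipschitz continuous with constant $L$.*

*(b) For each $x$ there is a $\bar p$ with $\|\bar p\|\le\min\{1,\theta(x)\}$ and $\ell(x;\bar p)\le\theta(x)-\sigma\min\{1,\theta(x)\}$.*

The usual number of iterations needed to reduce a first order residual to $\epsilon$ is $O(\epsilon^{-2})$. This holds for trust region exact penalty methods with bounded penalty parameters [4]. It also holds for line search SQP on regular equality constrained problems when the reduced Hessian approximations are uniformly positive definite [5]. Upper bounds of order $\epsilon^{-4}$ appear in [6] for SQP-type methods without a constraint qualification.

The closest earlier lower bounds are those of Cartis, Gould and Toint [7, 8], who show that steepest descent and Newton's method can need order $\epsilon^{-2}$ iterations. The same order is sharp for BFGS with Wolfe searches on convex functions [9]. Larger exponents are known when the matrices grow without bound [10, 11]. Without the boundedness conditions of [1], line search Newton and BFGS methods can fail altogether [12, 13, 14].

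The examples below need order $\epsilon^{-4}$ or $\epsilon^{-3}$ iterations, although their matrices and search directions are uniformly bounded and each run ends at a nondegenerate solution. As in [8], the problem depends on $\epsilon$ but the constants defining its class do not. Section 2 states the algorithm, section 3 proves the upper bounds, and section 4 shows that each is attained.

## 2 The Penalty Function Problem

The penalty function of [1] is

$$\Phi(x)=f(x)+P(\theta(x)),\qquad P(\theta)=\mu\theta+\tfrac12\nu\theta^2 .$$

At an iterate $x_k$, with a positive definite matrix $H_k$, it has the convex models

$$\Lambda_k(p)=f(x_k)+p^T\nabla f(x_k)+P(\ell(x_k;p)),\qquad \Psi_k(p)=\Lambda_k(p)+\tfrac12p^TH_kp .$$

Criticality is measured in the standard way [4].

**Definition 2.1** *Let $\chi_k=\Phi(x_k)-\min_{\|p\|\le1}\Lambda_k(p)$. The point $x_k$ is $\epsilon$-critical iff $\chi_k\le\epsilon$.*

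Thus $\chi_k=0$ exactly at critical points of $\Phi$, and $\chi_k=\|\nabla f(x_k)\|$ when $m=0$.

The convergence theorem of [1] applies once the penalty parameters have stopped changing. From then on the algorithm is taken in the following form. The values $\mu\ge1$, $\nu\ge0$, $\rho\in(0,1)$ and $M\ge30$ are arbitrary. In [1], $\rho=0.02$, $M$ is large, and initially $\mu=\nu=1$.

**Algorithm A.**

1. SOLVE THE QP. Halt if $\chi_k\le\epsilon$. Otherwise let $p_k$ minimise $\Psi_k$ subject to $\|p\|_\infty\le M$, and put $\Delta_k=\Psi_k(0)-\Psi_k(p_k)$.

2. TRY THE FULL STEP. If $\Phi(x_k)-\Phi(x_k+p_k)\ge\rho\Delta_k$, set $\alpha_k=1$ and $t_k=0$, and go to step 5.

3. FORM THE CORRECTION. Following Mayne and Polak [15], let $t_k$ be the least norm solution of $c_i(x_k+p_k)+t^T\nabla c_i(x_k)=0$, where $i$ ranges over the constraints active in step 1. If there is no solution, or if $\|t_k\|\ge\|p_k\|$, discard the correction by setting $t_k=0$.

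4. SEARCH THE ARC. Let $\alpha_k$ be the first of $\alpha=1,\frac12,\frac14,\dots$ for which
$$\Phi(x_k)-\Phi(x_k+\alpha p_k+\alpha^2t_k)\ge\rho\alpha\Delta_k . \tag{2}$$

5. UPDATE. Set $x_{k+1}=x_k+\alpha_kp_k+\alpha_k^2t_k$, choose $H_{k+1}$, and repeat.

The full method in [1] departs from this only if $\theta(x_k)>1$ or $\mu<\kappa_1\|\lambda_k\|_1$, where $\lambda_k$ is a multiplier estimate and $\kappa_1>0$ is a constant. Neither event occurs in the examples, whether QP multipliers or least squares multipliers are used.

*Powell's update* starts from $H_1=I$. Let $s=x_{k+1}-x_k$, and let $y$ be the change in the gradient of the Lagrangian. Put $\tilde y=\phi y+(1-\phi)H_ks$, where $\phi$ is the largest number in $(0,1]$ for which $s^T\tilde y\ge\frac15s^TH_ks$. Then

$$H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{\tilde y\tilde y^T}{s^T\tilde y},\qquad 
\frac{\det H_{k+1}}{\det H_k}=\max\Big\{\frac15,\frac{s^Ty}{s^TH_ks}\Big\}. \tag{3}$$

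## 3 Convergence

In this section two upper bounds are established. The letter $C$ denotes positive constants which are independent of $\epsilon$, $\mu$ and $\nu$.

**Theorem 3.1** *Given:*

1. *Assumption 1.1 holds, and $\Phi(x_1)-\inf f\le D$, where $D\ge1$.*
2. *$\|H_k\|\le h$ for all $k$, where $h\ge1$.*
3. *None of $x_1,\dots,x_N$ is $\epsilon$-critical, where $0<\epsilon\le1$.*

*Then $N\le C(\mu\epsilon^{-4}+\sqrt\nu\,\epsilon^{-3})$, where $C$ depends only on $n,M,\rho,L,\sigma,D$ and $h$.*

**Proof.** Lower bounds are found for $\Delta_k$ and $\alpha_k$, and the decreases in $\Phi$ are then summed. The index $k\le N$ and the argument $x_k$ are omitted where possible.

Evaluating $\Psi$ at $\epsilon/h$ times the minimiser in Definition 2.1 gives

$$\Delta\ge\epsilon^2/(2h). \tag{4}$$

Since $\Phi$ decreases, $\theta\le P(\theta)\le D$. Hence $b=\min\{1,\theta\}$ satisfies $b\ge\theta/D$. Evaluating $\Psi$ at $\bar p$ gives $\Delta\ge b(\frac12\sigma\nu\theta-L-h)$. Either $\sigma\nu\theta\le4(L+h)$, or $\Delta\ge\sigma\nu\theta^2/(4D)$. In both cases

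$$\nu\theta\le C(1+\sqrt{\nu\Delta}). \tag{5}$$

Let $R=\sqrt nM$ and $A=2LR^2$, so that $\|t\|\le\|p\|\le R$. At $x+\alpha p+\alpha^2t$, each of $f,c_1,\dots,c_m$ exceeds the value of its linearisation at $x+\alpha p$ by at most $A\alpha^2$. Therefore

$$\Phi(x+\alpha p+\alpha^2t)\le\Lambda(\alpha p)+A\alpha^2\big(1+\mu+\nu\ell(\alpha p)\big)+\tfrac12\nu A^2\alpha^4 .$$

Convexity gives $\Lambda(\alpha p)\le\Phi(x)-\alpha\Delta$. The inequality $\Psi(p)\le\Psi(0)$ gives $P(\ell(p))\le P(\theta)+A$, and so $\nu(\ell(p)-\theta)\le\sqrt{2A\nu}$. By the convexity of $\ell$,

$$\nu\ell(\alpha p)\le\nu\theta+\alpha\sqrt{2A\nu}\le\nu\theta+1+\tfrac12\nu A\alpha^2 .$$

It follows that

$$\Phi(x+\alpha p+\alpha^2t)\le\Phi(x)-\alpha\Delta+A\alpha^2(3\mu+\nu\theta)+\nu A^2\alpha^4 .$$

The arc search is therefore finite. If $\alpha_k<1$ then $2\alpha_k$ fails (2), whence

$$(1-\rho)\Delta<2A\alpha_k(3\mu+\nu\theta)+8\nu A^2\alpha_k^3 .$$

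With (5), and allowing for $\alpha_k=1$, this yields

$$\frac1{\alpha_k\Delta}\le C\big(\Delta^{-1}+\mu\Delta^{-2}+\nu^{1/2}\Delta^{-3/2}+\nu^{1/3}\Delta^{-4/3}\big).$$

The fourth term is a weighted geometric mean of the first and third, so it can be absorbed. By (4) the right hand side is at most $C(\mu\epsilon^{-4}+\sqrt\nu\,\epsilon^{-3})$. The result follows from $\rho\sum_k\alpha_k\Delta_k\le D$. ∎

Without constraints, extra smoothness lowers the exponent. The proof for Powell's update uses a determinant argument of the kind found in [16].

**Theorem 3.2** *Given the conditions of Theorem 3.1, and:*

1. *$m=0$, and $\nabla^2f$ is Lipschitz continuous with constant $L$.*
2. *Either Powell's update is used, or $H_k=\nabla^2f(x_k)$ is positive definite for all $k$.*

*Then $N\le C\epsilon^{-3}$, where $C$ depends only on $n,M,\rho,L,D$ and $h$.*

**Proof.** Here $t_k=0$. Put $\varphi(\alpha)=f(x_k+\alpha p_k)$ and $q=p_k^TH_kp_k$. As $\alpha=1$ minimises $\Psi_k(\alpha p_k)$ on $[0,1]$, one has $\varphi'(0)+q\le0$. Since $\Delta_k=-\varphi'(0)-q/2$, it follows that $q\le2\Delta_k$ and $\varphi'(0)\le-\Delta_k$.

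Call iteration $k$ *good* if $\varphi''\le5q$ somewhere on $[0,\alpha_k]$. Then $\varphi''\le10\Delta_k+2LR^3\alpha_k$ on $[0,2\alpha_k]$. If $\alpha_k<1$, the failure of (2) at $2\alpha_k$ and Taylor's theorem give

$$(1-\rho)\Delta_k<\alpha_k(10\Delta_k+2LR^3\alpha_k).$$

By (4), a good iteration has $\alpha_k\ge\epsilon/C$, and reduces $f$ by at least $\epsilon^3/C$. The number $N_g$ of good iterations is thus at most $C\epsilon^{-3}$.

With exact Hessians every iteration is good. With Powell's update, an iteration which is not good has $s^Ty=\alpha_k\int_0^{\alpha_k}\varphi''>5s^TH_ks$. Equation (3) then gives $h^n\ge\det H_{N+1}\ge5^{N-2N_g}$, so that $N\le2N_g+n\log_5h$. ∎

## 4 Slow Convergence

In this section the bounds are shown to be attained. The examples hold the algorithm in a state where the gradient has size $\epsilon$, the search direction has size $1$, and the predicted decrease has size $\epsilon^2$. It is first shown that Powell's update can reach such a state from the identity.

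Throughout, $\epsilon$ is sufficiently small, with a threshold independent of $\mu$ and $\nu$. Let $\delta$ be the power of $2$ in $[5\epsilon,10\epsilon)$, and define the integer $K$ by $2^{1-K}=\delta^2$.

### 4.1 The initial iterations

In $R^2$, let $B_1=I$ and $g_1=(-1,-\delta)^T$. Define

$$v_k=-B_k^{-1}g_k,\qquad \Gamma_k=-g_k^Tv_k,\qquad g_{k+1}=g_k+\tfrac12\Gamma_ke_1,$$

where $e_1=(1,0)^T$. Let $B_{k+1}$ be Powell's update of $B_k$ with $s=v_k$ and $y=g_{k+1}-g_k$.

**Lemma 4.1** *For $k\le K$ one has $v_k=(1,\pi_k)^T$ with $0<\pi_k\le1$, and*

$$\|B_k\|\le7,\qquad \delta\le\|g_k\|\le7,\qquad \Gamma_k\le6\cdot2^{1-k}.$$

*Moreover $2\delta^2\le\Gamma_K\le6\delta^2$ and $\|g_K\|\le2\delta$.*

**Proof.** Suppose $e_1^Tv_k=1$, as is true for $k=1$. Then $s^Ty=\frac12s^TB_ks$, so no damping occurs and the determinant is halved. Also

$$y^Tv_{k+1}=v_k^TB_{k+1}v_{k+1}=-v_k^Tg_{k+1}=\tfrac12\Gamma_k,$$

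so $e_1^Tv_{k+1}=1$. By induction $\det B_k=2^{1-k}$.

Let $b_k=(B_k)_{22}$. The second component of $B_kv_k$ is $\delta$. Completing the square in $v_k^TB_kv_k$, and then using (3), gives

$$b_k\Gamma_k=2^{1-k}+\delta^2,\qquad b_{k+1}=b_k-\frac{\delta^2}{\Gamma_k}=\frac{b_k}{1+2^{k-K}} .$$

Thus $\frac13<b_k\le1$ for $k\le K$, and the bounds on $\Gamma_k$ follow.

Next, $e_1^Tg_k=\delta\pi_k-\Gamma_k$. Hence

$$\delta(\pi_{k+1}-\pi_k)=\Gamma_{k+1}-\tfrac12\Gamma_k=\delta^2/b_{k+1}.$$

As $\pi_1=\delta$, this gives $0<\pi_k\le3K\delta\le1$, and the bounds on $g_k$ follow. Finally $(B_k)_{12}=\delta-b_k\pi_k$ lies in $[-1,1]$. The value of the determinant gives $(B_k)_{11}\le6$, so the trace is at most $7$. ∎

From now on $g,v,B,\Gamma$ stand for $g_K,v_K,B_K,\Gamma_K$. For $0<\beta\le1$ put

$$B(\beta)=B-(1-\beta)gg^T/\Gamma .$$

Then $\beta B\preceq B(\beta)\preceq B$ and $B(\beta)v=-\beta g$. A quadratic model with gradient $\gamma g$ and matrix $B(\beta)$ therefore has

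$$\text{minimiser }\ (\gamma/\beta)v\qquad\text{and predicted decrease }\ \gamma^2\Gamma/(2\beta). \tag{6}$$

Suppose a step $s=lv$, with $l>0$, changes the gradient from $\gamma g$ to $\gamma'g$. Then $y$ is a multiple of $B(\beta)s$, and (3) replaces $B(\beta)$ by $B(\beta')$, where

$$\beta'=\max\{\beta/5,\ (\gamma-\gamma')/l\}. \tag{7}$$

As in [7, 8], the functions are built to fit prescribed data. This is done with disjoint smooth patches, a standard device also used in [17]. Fix a $C^\infty$ function $\psi:R^2\to[0,1]$ which is $1$ for $\|u\|\le\frac12$ and $0$ for $\|u\|\ge1$. Take a smooth base function $F_0$, and finitely many disjoint discs with centres $o_i$ and radii $R_i$, each *carrying* a quadratic $Q_i$. Put

$$F(u)=F_0(u)+\sum_i\psi\big((u-o_i)/R_i\big)\,\big(Q_i(u)-F_0(u)\big). \tag{8}$$

Then $F=F_0$ off the discs, and $F=Q_i$ within $R_i/2$ of $o_i$. On disc $i$, Leibniz's rule gives

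$$\|\nabla^j(F-F_0)\|\le C_j\sum_{l=0}^jR_i^{\,l-j}\sup_{\text{disc }i}\|\nabla^l(Q_i-F_0)\| . \tag{9}$$

Write $u=\xi v+\eta e$, where $e$ is a unit vector orthogonal to $v$. The line $\eta=0$ is called the *axis*. The disc *at $\xi$ of size $l$* has centre $\xi v$ and radius $l\|v\|$. Let $G$ be a fixed, compactly supported $C^\infty$ function on $R$ which is the identity on $[-4,4]$.

Both examples begin in the same way. Let $u_K=0$ and $u_k=u_{k+1}-v_k$. For $k<K$ a disc of radius $\frac14$ is centred at $u_k$. It carries the quadratic with value $\sum_{i=k}^{K-1}\Gamma_i$, gradient $g_k$ and Hessian $B_k$ at $u_k$. Since $e_1^Tu_k=k-K$, these discs are disjoint from each other and from those introduced below. In both examples $F$ has value $0$, gradient $g$ and Hessian $B$ at the origin.

Each step $v_k$ with $k<K$ then reduces $F$ by $\Gamma_k$, which is twice the predicted amount. Starting at $u_1$, the algorithm therefore takes full steps and reaches the origin with the matrix $B$.

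### 4.2 One constraint

**Theorem 4.2** *Given $\mu\ge1$, $\nu\ge0$ and a sufficiently small $\epsilon$, there is a $C^\infty$ NLP with $n=3$ and $m=1$, and a feasible starting point, for which Algorithm A with Powell's update has the following properties.*

1. *The function $f$, and the derivatives of $f$ and $c$ of each order, are bounded on $R^3$ independently of $\epsilon,\mu,\nu$. Assumption 1.1(b) holds with $\sigma=1$.*
2. *Every $H_k$ equals the Hessian of the Lagrangian at $x_k$, and $\|H_k\|\le7$.*
3. *The run ends at a Karush-Kuhn-Tucker (KKT) point $x_{N+1}$ at which the constraint normal is non-zero, and strict complementarity and second order sufficiency hold.*
4. *None of $x_1,\dots,x_N$ is $\epsilon$-critical, and*
$$N\ge C^{-1}\big(\mu\epsilon^{-4}+\sqrt\nu\,\epsilon^{-3}\big).$$

**Proof.** The run consists of about $1/\Gamma$ identical stages. For most of a stage the problem agrees with a quadratic programme near the iterates, so the proposed point $x_k+p_k$ stays fixed. The constraint is altered near that point. The resulting correction bends the arc into the infeasible region, which forces very short steps. Eventually $p_k$ is short enough for the correction to be discarded, and four further steps restore the initial state.

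*The problem.* Let $d\in[0.98,1]$ and $\omega\in[0,\Gamma]$ be parameters, to be chosen later. Put

$$S=\tfrac83-\tfrac d8\in[2.54,2.55],\qquad J=\lfloor1/\Gamma\rfloor,\qquad \tau=0.99\|v\|,\qquad \lambda=\min\{\tfrac14,\tfrac1{2\kappa_1}\}.$$

For $x=(u,z)\in R^2\times R$ define

$$f(x)=F(u)+Z(z),\qquad Z(z)=\lambda G(z)+\tfrac12G(z)^2,\qquad c(x)=w(u)-z .$$

The function $F$ has the form (8), with base $F_0=40\Gamma-6G(\Gamma\xi)/S$ and the initial discs of section 4.1.

For stage $j=0,\dots,J-1$, use the local coordinate $\zeta=\xi-jS$. Let $Q$ be the quadratic with value $-6j\Gamma$, gradient $g$ and Hessian $B$ at the axis point $\zeta=0$. On the axis

$$Q=\Gamma(-6j-\zeta+\tfrac12\zeta^2),\qquad \nabla Q=(1-\zeta)g .$$

The stage has the following discs, all of size $0.04$.

- Discs at $\zeta=0,\frac12,\frac34$ carry $Q$, $Q-\Gamma$ and $Q-2\Gamma$ respectively.
- A disc at $\zeta=\frac78$ carries the quadratic with value $-(6j+3)\Gamma$, gradient $\frac83g$ and Hessian $B(\frac15)$ at the axis point $\zeta=1-\frac d8$.
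- In the last stage only, a disc at $\zeta=S+\frac{35}3$ carries the quadratic with value $-(6j+30)\Gamma$, gradient $0$ and Hessian $B(\frac15)$ at its centre.

The function $w$ also has the form (8), with base $0$. In each stage it has discs of size $0.04$ at $\zeta=\frac12$ and $\zeta=1$, carrying the constants $\omega$ and $-\tau$ respectively.

All radii are bounded above and below. Every $Q_i-F_0$ has uniformly bounded value and derivatives on its disc. Hence (9) gives the bounds in item 1. Assumption 1.1(b) holds because $\partial c/\partial z=-1$. On the axis, in stage $j$,

$$F\ge-(6j+4)\Gamma\quad\text{for }0\le\zeta\le1, \tag{10}$$

$$F>-6j\Gamma\quad\text{for }0\le\zeta\le15\text{ outside the discs of }F. \tag{11}$$

*The subproblem.* At every iterate below, $w$ is locally constant with value $0$ or $\omega$, $|z|\le\Gamma$, and $H_k=\operatorname{diag}(\nabla^2F,1)$. The subproblem therefore separates. Its $z$ part is to minimise

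$$\lambda z'+\tfrac12z'^2+P(\max\{0,w-z'\})$$

over the new value $z'$. The solution is $z'=w$, because $0<\lambda+w<\mu$. The step bound is inactive for all the steps listed below.

The constraint is active in the subproblem, and so the correction is $(0,c(x_k+p_k))$ unless it is discarded. The QP multiplier is $\lambda+w$ and the least squares multiplier is $\lambda+z$. Both lie in $(0,2\lambda]$, and $\theta<1$, so the full method of [1] would not alter $\mu$ or $\nu$. As $\nabla c$ is the same constant vector near every iterate, the multiplier affects neither $y$ nor the Hessian of the Lagrangian.

From $x_1=(u_1,0)$ the iterations of section 4.1 lead to the start of stage $0$. Suppose stage $j$ starts on the axis, with $\zeta=z=0$ and $H_k=\operatorname{diag}(B,1)$. Then $\Phi\le-6j\Gamma$ at all later iterates.

*The short steps.* Consider an iterate with this matrix, with $u$ on the axis, $0\le\zeta\le0.015$, and $z=-\theta\in[-\tau,0]$. Since $Z(-\theta)\ge-\frac12P(\theta)$, the bound on $\Phi$ gives

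$$P(\theta)\le0.03\Gamma,\qquad\text{so}\qquad \theta\le\bar\theta:=1\big/\max\{\mu/\Gamma,\sqrt{\nu/\Gamma}\}\le\Gamma . \tag{12}$$

Here $p_k=((1-\zeta)v,\theta)$. The proposed point has $\zeta=1$ and $z=0$, and is rejected by (11). The correction is $(0,-\tau)$, and it is retained iff

$$(1-\zeta)^2\|v\|^2+\theta^2>\tau^2 .$$

This inequality holds if $\zeta<0.01$. For small $\epsilon$ it implies $\zeta<0.011$. While the correction is retained, the trial points on the arc have coordinates

$$\zeta^+=\zeta+\alpha(1-\zeta),\qquad -z^+=(1-\alpha)\theta+\alpha^2\tau\in[0,\tau] . \tag{13}$$

The value $\alpha=1$ is rejected by (11), since $Z(-\tau)>0$. If $2^{-7}\le\alpha\le\frac12$ then $\zeta^+<0.51$, and $w\ge0$ there. By (10) the trial point has

$$\Phi\ge-(6j+4)\Gamma+\tfrac12P(-z^+)\ge-(6j+4)\Gamma+2^{-15}\tau>-6j\Gamma,$$

so it too is rejected. If $\alpha\le2^{-8}$ then $\zeta^+<0.015$, and there $F=Q$ and $w=0$.

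The next iterate is therefore of the same kind, and its matrix is unchanged because $y=H_ks$. Also $\chi_k\ge\|\nabla F\|>\epsilon$, so by Theorem 3.1 only finitely many such steps occur. Let $\zeta^*\in[0.01,0.015]$ and $\theta^*$ be the values at the first iterate where the correction is discarded.

The preceding argument shows that these values do not depend on $j$, $d$ or $\omega$. It is therefore legitimate to choose

$$d=1-\zeta^*,\qquad \omega=\theta^*/2 .$$

Let $N_0$ be the number of short steps in a stage. Summing (13) over them gives

$$0.01\le\sum\alpha_k\le1,\qquad \tau\sum\alpha_k^2=\theta^*+\sum\alpha_k\theta(x_k)\le2\bar\theta .$$

By the Cauchy-Schwarz inequality,

$$N_0\ge\Big(\sum\alpha_k\Big)^2\Big/\sum\alpha_k^2\ge10^{-5}/\bar\theta . \tag{14}$$

*The end of a stage.* For $j<J-1$ the stage continues as in Table 1, as is now verified.

| $\zeta$ | $z$ | $w$ | $\nabla F$ | $\nabla^2F$ | $p_k$ | $\alpha_k$ |
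|---|---|---|---|---|---|---|
| $1-d$ | $-2\omega$ | $0$ | $dg$ | $B$ | $(dv,\,2\omega)$ | $1/2$ |
| $1-d/2$ | $-\omega$ | $\omega$ | $dg/2$ | $B$ | $(dv/2,\,2\omega)$ | $1/2$ |
| $1-d/4$ | $0$ | $0$ | $dg/4$ | $B$ | $(dv/4,\,0)$ | $1/2$ |
| $1-d/8$ | $0$ | $0$ | $8g/3$ | $B(1/5)$ | $(40v/3,\,0)$ | $1/8$ |
| $S$ | $0$ | $0$ | $g$ | $B$ | | |

Table 1: The last four steps of a stage.

In the first three rows the proposed point has $\zeta=1$ and $z\in\{0,\omega\}$, so it is rejected by (11). The correction has norm at least $\tau\ge\|p_k\|$, and is discarded. Each half step reduces $F$ by at least $\Gamma/2$. By (12), the remaining part $Z+P(\theta)$ of $\Phi$ lies in $[0,0.03\Gamma]$ in every row. Thus $\Delta_k\le0.53\Gamma$ in these three rows, while $\Phi$ falls by at least $0.47\Gamma$. Each half step is therefore accepted.

In the fourth row, the values $\alpha=1,\frac12,\frac14$ give $\zeta=S+\frac{35}3,\ S+5,\ S+\frac53$. Modulo $S$ these lie in $[1.4,2.47]$, and they fall short of the final disc. Hence they miss every disc of $F$ and of $w$. It follows that $t_k=0$, and that all three are rejected by (11). The value $\alpha=\frac18$ gives $\zeta=S$ and a decrease of $3\Gamma$. It is accepted, because $\Delta_k=160\Gamma/9$ by (6).

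The first two steps have $y=H_ks$, and leave the matrix unchanged. The last two do not change $z$, so (7) applies to the leading block. It gives $\beta'=\frac15$, and then $\beta'=(\frac83-1)/\frac53=1$. Hence $H_k=\operatorname{diag}(\nabla^2F,1)$ in every row, and stage $j+1$ starts as required.

In the last stage the full step in the fourth row reaches the centre of the final disc. It reduces $\Phi$ by $27\Gamma>\Delta_k$ and is accepted, and (7) gives $\beta'=\frac15$. At this point $c=0$, $\nabla f+\lambda\nabla c=0$, and the Hessian is positive definite. Items 2 and 3 follow.

At all earlier iterates $\chi_k\ge\|\nabla F\|\ge d\delta/4>\epsilon$. Finally $N\ge JN_0$ and $\Gamma\le600\epsilon^2$, so (12) and (14) give item 4. ∎

At these iterates $\|\nabla f+\lambda'\nabla c\|\ge\|\nabla F\|>\epsilon$ for every $\lambda'$. The lower bound thus also holds when the stopping test uses the KKT residual.

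### 4.3 No constraints

When $m=0$ there is no correction, and Algorithm A is a backtracking Newton or quasi-Newton method with bounded search directions.

**Theorem 4.3** *Given $r\in\{2,3\}$ and a sufficiently small $\epsilon$, there is a $C^\infty$ function $f$ on $R^2$, and a starting point, with the following properties.*

1. *The function $f$ and its derivatives up to order $r$ are bounded independently of $\epsilon$.*
2. *Algorithm A generates the same iterates with Powell's update as with $H_k=\nabla^2f(x_k)$. In both cases the matrices are positive definite, and are bounded independently of $\epsilon$.*
3. *The run ends at a local minimiser $x_{N+1}$ with positive definite Hessian.*
4. *$\|\nabla f(x_k)\|>\epsilon$ for $k\le N$, and $N\ge C^{-1}\epsilon^{-2r/(r-1)}$.*

**Proof.** The iterates lie in small pits of equal depth along the axis. The base function slopes just steeply enough for a step between pits to satisfy (2). The spacing is chosen so that every longer trial step misses the pits, and so fails (2).

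*The function.* Let $a=\delta^{2/(r-1)}$, which is a power of $2$ with $a\le\delta$. Put

$$\kappa=\frac1{1-5a}\le1+6a,\qquad S=a+5\kappa a,\qquad J=\lfloor1/(S\Gamma)\rfloor .$$

Take $f=F$ of the form (8), with the initial discs of section 4.1 and the base

$$F_0=21a\Gamma-\tfrac12\rho(1+7a)G(\Gamma\xi)+(g^Te)G(\eta)+\tfrac12(e^TBe)G(\eta)^2 .$$

Place discs of size $S/200$ on the axis, with labels $(\gamma,\beta)$ as follows:

- $(1,1)$ at $\xi=jS$, for $0\le j<J$;
- $(\kappa,\frac15)$ at $\xi=jS+a$, for $0\le j<J$;
- $(\kappa,\frac1{25})$ at $\xi=JS$.

At its centre, the quadratic $Q_i$ on such a disc has value $F_0-21a\Gamma$, gradient $\gamma g$, and Hessian

$$\hat B(\beta)=B(\beta)+(1-\beta)(g^Te)^2ee^T/\Gamma .$$

This matrix is positive definite, with $\hat B(\beta)v=-\beta g$ and $e^T\hat B(\beta)e=e^TBe$. Hence (6) also holds for $\hat B(\beta)$. A final disc of size $\frac14$ is placed at $\xi=JS+25\kappa$. Its quadratic has value $F_0-21a\Gamma$, gradient $0$ and Hessian $I$ at its centre.

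*Smoothness.* Only the small discs need attention. On them $F_0$ is quadratic. Note that $g=-\Gamma v/\|v\|^2+(g^Te)e$ and $\|g\|\le2\delta$. At the centre, $Q_i-F_0$ therefore has value $O(a\delta^2)$ and gradient $O(\delta^2+a\delta)=O(\delta^2)$. Its Hessian $E$ satisfies $Ev=-\beta g$ and $e^TEe=0$, so $\|E\|=O(\delta)$.

These three quantities are $O(a^r)$, $O(a^{r-1})$ and $O(a^{r-2})$ respectively. As the radius has order $a$, (9) gives item 1.

*The steps.* The centres of the small discs are visited in order with $\alpha_k=a$. Indeed, by (6) the directions are alternately $v$ and $5\kappa v$, and a step with $\alpha=a$ leads to the next centre. Since $\kappa-1=5\kappa a$, (7) shows that Powell's matrix at each centre is $B(\beta)$, with $\beta$ as labelled.

For a trial step $lv$, (2) requires a decrease of $\frac12\rho\gamma\Gamma l$, where $1\le\gamma\le1+6a$. The base falls by $\frac12\rho(1+7a)\Gamma l$. A step to the next centre is therefore accepted. If $l\le6$, the fall in the base exceeds the requirement by less than $21a\Gamma$. Such a step is therefore rejected if it ends outside all the discs.

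It remains to show that each trial value $\alpha=2^ia\le1$, with $i\ge1$, gives a point outside all the discs. These steps have $l\le5\kappa\le6$, so they cannot reach the final disc. Modulo $S$, the centres are at $0$ and $a$, and the trial points are at $2^ia$ and $a-2^ia$. The reflection $\xi\mapsto a-\xi$ shows that only $2^ia$ need be considered.

Now $36a/S=6-25a+O(a^2)$, and so

$$36\cdot2^ia/S=6\cdot2^i-25\alpha+O(a)$$

uniformly in $i$. Modulo $36$, the number $6\cdot2^i$ is $12$ or $24$. Also $25\alpha$ is $25$, $12.5$ or $6.25$, or lies in $(0,3.125]$. In each case $6\cdot2^i-25\alpha$ is at least $\frac14$ from both $0$ and $6$, modulo $36$. The trial point is thus at least $(\frac14-O(a))S/36>S/200$ from every centre in the coordinate $\xi$, as required.

From $\xi=JS$ the direction is $25\kappa v$, which satisfies the step bound. The full step is accepted and reaches the final centre, and (7) leaves Powell's matrix unchanged. Items 2 and 3 follow. All earlier gradients have norm at least $\delta>\epsilon$, and $N\ge2J\ge C^{-1}/(a\delta^2)$. This gives item 4. ∎

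## 5 Summary of Results and Concluding Remarks

Table 2 lists the worst case orders under the conditions of Theorem 3.1. Each entry is both an upper and a lower bound, once the constants defining the class are large enough to admit the examples. Each holds for Powell's update and for positive definite exact Hessians.

| constraints | derivatives bounded up to order | iterations | theorems |
|---|---|---|---|
| $m\ge1$ allowed | any fixed $r\ge2$ | $\mu\epsilon^{-4}+\sqrt\nu\,\epsilon^{-3}$ | 3.1, 4.2 |
| none | $2$ | $\epsilon^{-4}$ | 3.1, 4.3 |
| none | $3$ | $\epsilon^{-3}$ | 3.2, 4.3 |

Table 2: Exact worst case orders for Algorithm A.

The last two entries are the squares of the orders $\epsilon^{-2}$ and $\epsilon^{-3/2}$ achieved by steepest descent and cubic regularisation on the same classes [8]. The first entry separates the costs of the two penalty parameters. An increase in $\mu$ is paid for linearly, whereas $\nu$ has no effect on the order until it exceeds $\mu^2\epsilon^{-2}$.

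These are worst case results, and they do not conflict with the good numerical performance reported in [1]. Each run is finite, but it travels a distance of order $\epsilon^{-2}$, so the iterates are not bounded uniformly in $\epsilon$. Theorem 4.2 uses the equality form of the correction and the rule for discarding it. Theorem 4.3 is tuned to the test (2). The exact order for unconstrained problems with more than three bounded derivatives has not been determined.

In conclusion, the convergence theorem of [1] has a quantitative form of order $\mu\epsilon^{-4}+\sqrt\nu\,\epsilon^{-3}$ under the conditions of Theorem 3.1. For constrained problems this order cannot be improved by assuming more smoothness, exact Hessians, or a nondegenerate solution.
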